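# Layered Universal Wyner-Ziv Coding for Distortion Constrained Side-Information: New Bounds and an Exact Formula for a Class of Product Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wyner-Ziv coding of a finite-alphabet i.i.d. source by a stochastic encoder, when the side-information is known only to satisfy a maximum or an average distortion constraint. Watanabe and Kuzuoka bounded the two resulting rate-distortion functions. For positive distortion levels, we give upper and lower bounds that are never worse than their single-letter bounds. Both new bounds are suprema of Heegard-Berger type expressions over finite lists of channels, and they differ only in one conditioning. They coincide for a class of symmetric product sources, which includes every finite collection of independent uniform sources with weighted Hamming measures. Within this class, both earlier bounds for the maximum constraint can miss the true rate by arbitrarily large factors. For the average constraint, we obtain an exact variational formula in the uniform binary Hamming case and disprove a conjecture of Watanabe and Kuzuoka.

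## I. Introduction

Wyner and Ziv [1] determined the smallest rate needed to describe a source to a decoder whose side-information comes from a known channel. This paper concerns a version posed by Watanabe and Kuzuoka [2], in which the encoder knows only the quality of the side-information. A typical instance is the refinement of a lossy copy whose fidelity is certified but whose origin is unknown.

In the model, the source is i.i.d. on a finite alphabet and the encoder may randomize. The side-information channel may have arbitrary memory, but its distortion is at most $E$, either with high probability or on average. The smallest rates that guarantee reproduction distortion $D$ are denoted by $R_m(D|E)$ and $R_a(D|E)$, respectively.

The main theorems of [2] bound these functions. For $R_m$, the lower bound reveals the channel to the encoder, and the upper bound makes the decoder recover the same description under every channel. For $R_a$, the upper bound uses no binning, and the uniform binary Hamming case was left undetermined.

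We use a layered code whose decoder estimates the channel and stops decoding as soon as its distortion target is met. Our main step is a duality theorem, valid for every finite source when $D>0$ (and $E>0$ for the average class). It identifies the best rate of such a code with the Heegard-Berger formula for degraded side-information, applied formally to a list of channels that need not be degraded, and maximized over lists. This puts the upper bound in nearly the same form as a converse (Theorem 3).

We then show that the two bounds agree for products of symmetric components whose relevant channels are ordered by degradation (Theorem 6). The channels of the product need not be ordered. The formula involves a supremum over the list length $T$, and stopping at length $T$ causes an explicit error of order $T^{-1/2}$. We do not prove that the bounds agree for arbitrary sources.

Several earlier works are close to ours. Budkuley, Dey and Prabhakaran [3] gave bounds of the type in [2] for arbitrarily varying remote sources. Layered binning and the formula for degraded side-information are due to Heegard and Berger [4], and Timo, Chan and Grant [5] treat achievability for many non-degraded decoders. Ng *et al.* [6] optimize the layers for a known distribution of Gaussian side-information quality.

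Our converse is the maximin bound of Unal and Wagner [7], applied to lists of admissible channels. What is new is the duality theorem and the resulting proof of tightness. Watanabe [8] solved the Heegard-Berger problem for two decoders and two reversely degraded components. With many components, many decoders and decoder-dependent distortion measures, that problem contains index coding [7]. Convexity of the channel class is what allows us to handle any number of components.

Section II gives the definitions and the known bounds. Section III contains the theorems and examples. Sections IV and V prove the theorems.

## II. Preliminaries

### A. Notations

All alphabets are finite. Logarithms are natural, $h$ is the binary entropy function, and distances between distributions are $\ell_1$ distances. The memoryless extension of a channel $W$ is $W^{\times n}$. A *degraded version* of $W$ is $W$ followed by another channel. Auxiliary variables are always conditionally independent of the side-information given the source.

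### B. Problem Formulation

Let $X^n$ be i.i.d. with law $P_X$ of full support. Let
$$e:\mathcal X\times\mathcal Y\to[0,e_{\max}],\qquad d:\mathcal X\times\hat{\mathcal X}\to[0,d_{\max}]$$
satisfy $\min_y e(x,y)=\min_{\hat x}d(x,\hat x)=0$ for all $x$. Their per-letter averages over a block are $e_n$ and $d_n$. For a channel $W$ from $\mathcal X$ to $\mathcal Y$, put $e(W)=\mathbb E\,e(X,Y)$, and let $\mathcal W_1(E)=\{W:e(W)\le E\}$. Fix a deterministic channel $W_\circ$ with $e(W_\circ)=0$.

The average class $\mathcal W_a(E)$ consists of the channel sequences $\{W^n\}$ with $\mathbb E\,e_n(X^n,Y^n)\le E$ for all $n$. The maximum class $\mathcal W_m(E)$ consists of those with $\Pr\{e_n(X^n,Y^n)>E\}\le\delta_n$. Here $\delta_n\to0$ is a fixed nonnegative sequence, which expresses the uniformity required in [2]. Our results hold for every such sequence.

A code consists of a possibly stochastic encoder $\mathcal X^n\to\mathcal M_n$ and a decoder $\mathcal M_n\times\mathcal Y^n\to\hat{\mathcal X}^n$.

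**Definition 1.** For $\star\in\{m,a\}$, $R_\star(D|E)$ is the infimum of the rates $R$ with the following property. For every $\varepsilon>0$ and all large $n$, some code has $\frac1n\log|\mathcal M_n|\le R+\varepsilon$ and expected distortion at most $D+\varepsilon$ under every member of $\mathcal W_\star(E)$.

The definition gives $R_\star(0|E)=\lim_{D\downarrow0}R_\star(D|E)$. We assume $D>0$ from now on.

### C. Heegard-Berger Problem and Known Bounds

A *chain* $\mathbf U=(U_1,\dots,U_T)$ is the output of a test channel from $X$ such that $U_{t-1}$ is a function of $U_t$. We take $U_0$ constant. When $Y$ is the output of $W$, put
$$\phi_t(W)=I(U_t;X|U_{t-1},Y),\qquad \Delta_t(W)=\min_f\mathbb E\,d(X,f(U_t,Y)).$$

Let $R_{HB}(D_1,\dots,D_T|W_1,\dots,W_T)$ be the smallest rate of one message serving $T$ decoders, where decoder $t$ has channel $W_t^{\times n}$ and target $D_t$. If each $W_t$ is a degraded version of $W_{t+1}$, this rate is the minimum of $\sum_t\phi_t(W_t)$ over chains with $\Delta_t(W_t)\le D_t$ for all $t$ [4]. For $T=1$ it is the Wyner-Ziv function $R_{WZ}(D|W)$.

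Let $\mathcal V(E,D)$ be the set of test channels whose output $U$ is a function $\mathcal Y\to\hat{\mathcal X}$ satisfying $\mathbb E\,d(X,U(Y))\le D$ for every $W\in\mathcal W_1(E)$. Define
$$R_m^-=\max_{W\in\mathcal W_1(E)}R_{WZ}(D|W),\qquad R_m^+=\min_{\mathcal V(E,D)}\ \max_{W\in\mathcal W_1(E)}I(U;X|Y),$$
$$R_a^{(T)}=\sup_{\sum_t\nu_te(W_t)\le E}\ \inf_{\sum_t\nu_tD_t\le D}R_{HB}(D_1,\dots,D_T|W_1,\dots,W_T),\qquad R_a^+=\min_{\mathcal V(E,D)}I(U;X).$$
The supremum is over channels and probability vectors $\nu$. The main theorems of [2] are
$$R_m^-\le R_m(D|E)\le R_m^+,\qquad R_a^{(2)}\le R_a(D|E)\le R_a^+.$$
Their single-letter lower bound on $R_a$ is obtained from $R_a^{(2)}$ by taking $W_1$ to be a constant channel. It is conjectured in [2, Section III-B] that $R_a^{(T)}=R_a^{(2)}$ for all $T\ge2$.

## III. Main Result

### A. Lists of Channels and Layered Rates

A *list* $\mathbf W=(\nu_t,W_t)_{t=1}^T$ consists of channels from $\mathcal X$ to $\mathcal Y$ and a probability vector $\nu$. It is *$m$-admissible* if $e(W_t)\le E$ for all $t$, and *$a$-admissible* if $\sum_t\nu_te(W_t)\le E$. A *coupling* $C$ of the list is a channel from $X$ to $(Y_1,\dots,Y_T)$ with marginals $W_t$. Define
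$$\overline r(D|\mathbf W)=\inf_{\mathbf U}\sum_{t=1}^T I(U_t;X|U_{t-1},Y_t),\tag{1}$$
$$\underline r(D|\mathbf W)=\sup_C\inf_{\mathbf U}\sum_{t=1}^T I(U_t;X|U_{t-1},Y_1,\dots,Y_t).\tag{2}$$
Both infima are over chains with $\sum_t\nu_t\Delta_t(W_t)\le D$.

Let $\overline R_\star$ and $\underline R_\star$ be the suprema of (1) and (2) over $\star$-admissible lists of all lengths. Let $\overline R_{\star,T}$ be the supremum of (1) over $\star$-admissible lists of length $T$ with equal weights.

For $\Lambda\ge0$, drop the distortion constraint and add $\Lambda\sum_t\nu_t\Delta_t(W_t)$ to the sums in (1) and (2). Denote the resulting infima over chains by $\overline L(\Lambda,\mathbf W)$ and $\underline L(\Lambda,C)$.

**Lemma 2.**

(a) The functions $\phi_t$ and $\Delta_t$ are continuous and concave in $W$. They do not decrease when $W$ is degraded, for any finite output alphabets. Also $\Delta_t\le\Delta_{t-1}$.

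(b) Given two chains of the same length and $\theta\in[0,1]$, there is a chain whose functions $\phi_t,\Delta_t$ are the averages of theirs with weights $\theta,1-\theta$.

(c) $\overline L$ is concave in $(W_1,\dots,W_T)$, $\underline L$ is concave in $C$, and both lie in $[0,\Lambda d_{\max}]$. Moreover,
$$\overline r=\sup_{\Lambda\ge0}[\overline L-\Lambda D],\qquad \underline r=\sup_{C,\ \Lambda\ge0}[\underline L-\Lambda D].$$

*Proof.* We have
$$\phi_t(W)=H(U_t|U_{t-1},Y)-H(U_t|U_{t-1},X),\tag{3}$$
and $\Delta_t$ is a minimum of finitely many linear functions of $W$. Together with data processing, this gives (a). For (b), select one of the chains by an independent coin and include the coin in $U_1$.

In (c), concavity is preserved by infima, and the constant chain gives the bound $\Lambda d_{\max}$. The choice $U_t=X$ has zero distortion. By (b), each constrained infimum is therefore a finite, nonincreasing, convex function of $D\ge0$. It has a supporting line at each $D>0$, which gives the two identities. ∎

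To describe the layered code, let $(\mathcal K,s_{\max})=(\mathcal W_1(E),0)$ if $\star=m$. If $\star=a$ and $E>0$, let $\mathcal K$ be the set of all channels from $\mathcal X$ to $\mathcal Y$, and let $s_{\max}=d_{\max}/E$. For a chain $\mathbf U$ and $s\in[0,s_{\max}]$, the excess distortion after $t$ layers is
$$g_t(W)=\Delta_t(W)-D-s\,(e(W)-E).$$
Call $(\mathbf U,s)$ *feasible* if $g_T\le0$ on $\mathcal K$. Its rate is
$$\rho(\mathbf U,s)=\sum_{t=1}^T\rho_t,\qquad \rho_t=\sup\{\phi_t(W):W\in\mathcal K,\ g_{t-1}(W)>0\},\tag{4}$$
with $\sup\emptyset=0$. Thus layer $t$ is binned only for the channels that still need it. Let $\rho_\star$ be the infimum of (4) over feasible pairs of all lengths.

### B. Statements of General Results

**Theorem 3.** Let $D>0$. Let $\star=m$ and $E\ge0$, or $\star=a$ and $E>0$. Then
$$\underline R_\star\le R_\star(D|E)\le\rho_\star=\overline R_\star.\tag{5}$$
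For every $T\ge1$,
$$\overline R_{\star,T}\le\overline R_\star\le\overline R_{\star,T}+\frac{d_{\max}H(X)^{3/2}}{D\sqrt{2T}}.\tag{6}$$

The proof occupies Section IV. In (1), it suffices that $U_t$ take $(|\mathcal X|+1)^t$ values (Appendix B). Hence $\overline R_{\star,T}$ is a finite-dimensional optimization.

**Corollary 4.** Under the assumptions of Theorem 3,
$$R_m^-\le\underline R_m,\qquad \overline R_m\le R_m^+,\qquad \overline R_a\le R_a^+.$$
Also, $\underline R_a$ is at least the single-letter lower bound of [2].

*Proof.* Lists of length one give $R_m^-$. Lists of length two that begin with a constant channel give the single-letter bound on $R_a$.

For the upper bounds, take a test channel in $\mathcal V(E,D)$ and set $U_t=U$ for all $t\ge1$. The distortion constraint holds because $\sum_t\nu_tW_t\in\mathcal W_1(E)$. The sum in (1) equals $I(U;X|Y_1)\le I(U;X)$. ∎

We next give a class on which the gap in (5) closes.

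**Definition 5.** A triple $(P_X,e,d)$ is *ordered* if there exist

- a finite group acting on $\mathcal X,\mathcal Y,\hat{\mathcal X}$ and preserving $P_X,e,d$, and
- a family $\mathcal F$ of channels from $\mathcal X$ to $\mathcal Y$, totally ordered by degradation,

such that every group-invariant channel $W$ has a degraded version $W'\in\mathcal F$ with $e(W')\le e(W)$.

**Theorem 6.** Let $X=(X^{(1)},\dots,X^{(k)})$ have independent components. Let $\mathcal Y,\hat{\mathcal X}$ be product alphabets, with $e=\sum_je^{(j)}$ and $d=\sum_jd^{(j)}$. Suppose that each component triple is ordered, with family $\mathcal F_j$. Then, for $D,E,\star$ as in Theorem 3,
$$R_\star(D|E)=\underline R_\star=\overline R_\star=\rho_\star.$$
The suprema may be restricted to lists of product channels with factors in $\mathcal F_1,\dots,\mathcal F_k$.

The proof occupies Section V.

**Corollary 7.** Theorem 6 applies to independent uniform components, on alphabets of any sizes, with $\mathcal Y=\hat{\mathcal X}=\mathcal X$ and
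$$e(x,y)=\sum_jv_j\mathbf 1[x^{(j)}\ne y^{(j)}],\qquad d(x,\hat x)=\sum_jw_j\mathbf 1[x^{(j)}\ne\hat x^{(j)}],\qquad v_j,w_j\ge0.$$

*Proof.* Use all permutations of a component's $q\ge2$ symbols. The invariant channels are $\tau\mathbf 1[x=y]+(1-\tau)/q$ with $-1/(q-1)\le\tau\le1$. Composition multiplies the parameters, so those with $\tau\ge0$ are totally ordered. A channel with $\tau<0$ can be degraded to $\tau=0$, which lowers its error probability. ∎

### C. Product Hamming Example

Let $X$ be uniform on $\mathbb Z_{2^q}\times\mathbb Z_q$, and let $e=d$ count the coordinates that differ. Fix $0<\alpha<1$, and take $E=1+\alpha$ and $D=1$.

**Proposition 8.** As $q\to\infty$,
$$\frac{R_m^-}{\log q}\to\alpha,\qquad \frac{R_m(D|E)}{\log q}\to\alpha\Bigl(1+\log\frac1\alpha\Bigr),\qquad \frac{R_m^+}{\log q}\to1.$$
Consequently, $R_m/R_m^-$ and $R_m^+/R_m$ can be arbitrarily large simultaneously.

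*Proof.* By Corollary 7, $R_m=\overline R_m$. Also $R_m^-=\overline R_{m,1}$.

*Upper estimates.* Take an admissible list. Let $\beta'_t,\beta_t$ be the error probabilities of $W_t$ in the first and second coordinates. Put $r_0=0$ and
$$r_t=\max_{i\le t}\min\{1,\alpha/\beta_i\},$$
where $\alpha/0=\infty$. Let $\Theta$ be an independent uniform variable on $[0,1]$. Let $U_t$ contain the indicators $\mathbf 1[\Theta\le r_i]$ for $i\le t$, and also $X^{(2)}$ when $\Theta\le r_t$. Then
$$\Delta_t(W_t)\le\beta_t'+(1-r_t)\beta_t\le\beta_t'+(\beta_t-\alpha)^+\le1.$$
By Fano's inequality, the sum in (1) is at most $\log2+(\log q)\sum_t(r_t-r_{t-1})\beta_t$. Whenever $r_t>r_{t-1}$, we have $\beta_t\le\min\{1,\alpha/r_t\}$. Hence
$$\sum_t(r_t-r_{t-1})\beta_t\le\int_0^1\min\{1,\alpha/r\}\,dr=\alpha\Bigl(1+\log\frac1\alpha\Bigr).$$
For $T=1$ this sum is at most $\alpha$. Describing $X^{(2)}$ completely gives $R_m^+\le\log q$.

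*Lower estimates.* For $p\in[\alpha,1]$, let $W_{[p]}\in\mathcal W_1(E)$ replace the two coordinates independently by uniform symbols, with respective probabilities $1+\alpha-p$ and $p$. For a chain, put
$$a_t=I(U_t;X^{(1)}|X^{(2)}),\qquad b_t=I(U_t;X^{(2)}|X^{(1)}).$$
Reveal one coordinate to the decoder, together with whether the other was replaced. Lemma 2(a) and Fano's inequality then give
$$\phi_t(W_{[p]})\ge\max\{\alpha(a_t-a_{t-1}),\ p(b_t-b_{t-1})\},\tag{7}$$
$$\Delta_t(W_{[p]})\ge1+\alpha-\frac{a_t+\log2}{q\log2}-\frac{pb_t+\log2}{\log q}.\tag{8}$$

Fix $1\ge p_1>\dots>p_T\ge\alpha$ and $p_{T+1}=0$. Use the channels $W_{[p_t]}$ with weights
$$\nu_t=\frac{p_t-p_{t+1}}{\sigma p_t},\qquad \sigma=\sum_t\frac{p_t-p_{t+1}}{p_t}.$$
In (1) we need only consider chains whose sum is at most $\log q$. For these, (7) gives $a_T\le(\log q)/\alpha$. The distortion constraint and (8) then give $\sum_t\nu_tp_tb_t\ge(\alpha-o(1))\log q$. By (7), the sum in (1) is at least
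$$\sum_t(p_t-p_{t+1})b_t=\sigma\sum_t\nu_tp_tb_t\ge\sigma(\alpha-o(1))\log q.$$
For $T=1$ we have $\sigma=1$. Fine partitions of $[\alpha,1]$ make $\sigma$ approach $1+\log(1/\alpha)$.

Finally, regard an optimizer of $R_m^+$ as a chain of length one. From (7) at $p=1$, we get $a_1\le(\log q)/\alpha$ and $b_1\le R_m^+$. From (8) at $p=\alpha$, we get $b_1\ge(1-o(1))\log q$. ∎

### D. Binary Hamming Example

Let $X$ be a uniform bit and let $e=d$ be the Hamming measure. For $D,E>0$, Corollary 7 shows that $R_a(D|E)$ is the supremum of (1) over lists of binary symmetric channels with mean crossover probability at most $E$. Two channels do not suffice.

**Proposition 9.** With $D=E/2$,
$$\limsup_{E\downarrow0}R_a^{(2)}<0.317,\qquad \liminf_{E\downarrow0}R_a(E/2|E)>0.329.$$
For some $T$ and all small $E>0$, we have $R_a^{(T)}>R_a^{(2)}$. Thus the conjecture of [2] is false.

*Proof.* Consider any admissible list of two channels, and send each decoder a separate message. A channel with error probability $p$ is given the target $p/2$, so the weighted target is at most $E/2$.

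If $p\le1/4$, Slepian-Wolf coding of half the symbols attains this target at rate $h(p)/2<0.282$. Otherwise, coding without side-information attains it at rate at most $\log2-h(1/8)<0.3164$. One of the two channels has $p\le E$. Hence $R_a^{(2)}\le0.3164+h(E)/2$ for $E\le1/4$.

For the lower bound we integrate along the binary symmetric channels, in the spirit of the area theorem [9]. Define
$$c(\tau)=\begin{cases}4\tau^2,&0\le\tau<0.6,\\ \operatorname{artanh}(\tau)/(1-\tau),&0.6\le\tau<1.\end{cases}$$
We claim that
$$F(z):=z\operatorname{artanh}(\tau z)\ge c(\tau)(z-\tau)^+\qquad(0\le z\le1).\tag{9}$$
For $\tau<0.6$, use $F(z)\ge\tau z^2\ge4\tau^2(z-\tau)$. For $\tau\ge0.6$, we have $\operatorname{artanh}\tau\ge1/(1+\tau)$, which is equivalent to $F'(1)\le F(1)/(1-\tau)$. The tangent at $1$ to the convex function $F$ then gives (9).

Let $\tau_t=(t-1)/T$ for $1\le t\le T+1$. Let $W_t$ be binary symmetric with crossover probability $p_t=(1-\tau_t)/2$. Put
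$$S_T=\frac1T\sum_{t\le T}c(\tau_t)p_t,\qquad \nu_t=\frac{E\,c(\tau_t)}{TS_T}\quad(t\le T).$$
For small $E$ these weights sum to less than one, and we give the remainder to the noiseless channel $W_{T+1}$. Then $\sum_t\nu_tp_t=E$.

For a chain, let $z_t=|\mathbb E[(-1)^X|U_t]|$. Then $\Delta_t(W_t)=p_t-\frac12\mathbb E(z_t-\tau_t)^+$. Also $I(U_t;Y_i)=\mathbb E\,J(\tau_iz_t)$, where $J(z)=\log2-h((1-z)/2)$ is convex with derivative $\operatorname{artanh}z$. If the chain meets the distortion constraint, summation by parts and (9) give
$$\begin{aligned}
\sum_{t\le T+1}\phi_t(W_t)&=\sum_{t\le T}[I(U_t;Y_{t+1})-I(U_t;Y_t)]\\
&\ge\frac1T\sum_{t\le T}\mathbb E[z_t\operatorname{artanh}(\tau_tz_t)]\\
&\ge\frac{2S_T}{E}\sum_{t\le T}\nu_t\bigl(p_t-\Delta_t(W_t)\bigr)\ \ge\ S_T.
\end{aligned}$$
The list is degraded, so $\underline r=\overline r\ge S_T$. By (11) below, this bounds both $R_a$ and $R_a^{(T+1)}$ from below. Finally, Fatou's lemma gives
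$$\liminf_{T\to\infty}S_T\ge\frac12\int_0^1c(\tau)(1-\tau)\,d\tau=\frac{0.1584+h(0.2)}2>0.329.\qquad∎$$

### E. Discussion on the Earlier Bounds

The fourth bound of [2], $R_a^+$, can also be loose. Let $\mathcal X=\mathcal Y=\hat{\mathcal X}=\mathbb Z_3$, with $X$ uniform, $e(x,y)=\mathbf 1[x=y]$ and $d$ the Hamming measure. Take $E=D^2$ and $D\le1/2$.

In an admissible list, the channels with $e(W_t)>D$ have total weight at most $D$. Let $U_t$ be constant before the first index with $e(W_t)\le D$, and let $U_t=X$ from that index on. Theorem 3 gives $R_a\le\log2+h(D)$.

In contrast, $R_a^+\to\log3$ as $D\to0$. Indeed, any limit point of its optimizers satisfies $U(y)=X$ for both $y\ne X$. For any two source symbols, some $y$ differs from both, so such a $U$ determines $X$.

A remark following Theorem 1 of [3] states that the analogues of $R_m^-$ and $R_m^+$ agree whenever only the side-information is jammed. The proof of Proposition 8 shows that they can differ. Take the two jammer states $W_{[\alpha]}$ and $W_{[1]}$. Every induced channel lies in $\mathcal W_1(E)$, and our lower estimate of $R_m^+$ used only these two channels.

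## IV. Proof of Theorem 3

### A. Proof of Converse Part

The following lemma is the single-letterization of [4], [7], in a form that also serves Section V.

**Lemma 10.** Let $X_1,\dots,X_n$ be independent sources, each with its own reproduction measure and coupling $C_i$, and with common weights $\nu$. Give $X^n$ the sum of the reproduction measures. Then
$$\underline L(\Lambda,C_1\times\dots\times C_n)\ge\sum_i\underline L(\Lambda,C_i).$$

*Proof.* For any source, write $Z_t=(Y_1,\dots,Y_t)$ and $Z_{T+1}=(Z_T,X)$. The chain rule gives
$$\sum_tI(U_t;X|U_{t-1},Z_t)=\sum_t[I(U_t;X|Z_t)-I(U_t;X|Z_{t+1})]=\sum_tI(U_t;Z_{t+1}|Z_t).\tag{10}$$

Given a chain for $X^n$, set $U_{t,i}=(U_t,(Z_{t,j})_{j\ne i})$. This is a chain for $X_i$, conditionally independent of $Z_{T,i}$ given $X_i$. By independence of the letters,
$$\begin{aligned}
I(U_t;Z_{t+1}^n|Z_t^n)&\ge\sum_i[H(Z_{t+1,i}|Z_{t,i})-H(Z_{t+1,i}|Z_t^n,U_t)]\\
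&=\sum_iI(U_{t,i};Z_{t+1,i}|Z_{t,i}).
\end{aligned}$$
Sum over $t$ and apply (10) on both sides. This compares the rate terms.

Since $(U_t,Y_t^n)$ is a function of $(U_{t,i},Y_{t,i})$, the distortion of the original chain is at least the sum of the distortions of the new chains. ∎

Fix a list and a coupling. Consider a code whose distortion under $W_t^{\times n}$ is $D_t$, where the decoder may even depend on $t$. Taking every $U_t$ equal to the message in Lemma 10 gives
$$\frac1n\log|\mathcal M_n|+\Lambda\sum_t\nu_tD_t\ge\underline L(\Lambda,C).\tag{11}$$

If the list is $a$-admissible, the mixture $\sum_t\nu_tW_t^{\times n}$ belongs to $\mathcal W_a(E)$. A code as in Definition 1 therefore has $\sum_t\nu_tD_t\le D+\varepsilon$. Hence $R_a+\Lambda D\ge\underline L(\Lambda,C)$.

If the list is $m$-admissible, replace $C$ by $(1-\delta)C+\delta C_\circ$, where $C_\circ$ has all marginals equal to $W_\circ$. Each new marginal has distortion at most $(1-\delta)E$. Under its memoryless extension, the event $e_n>E$ has vanishing probability (zero probability if $E=0$). On that event, replace the output by the output of $W_\circ^{\times n}$. The resulting channel belongs to $\mathcal W_m(E)$, so $D_t\le D+\varepsilon+o(1)$ for the new marginals. Now (11) and Lemma 2(c) give
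$$R_m+\Lambda D\ge(1-\delta)\,\underline L(\Lambda,C).$$

Let $\delta\downarrow0$. Taking suprema over $\Lambda$, couplings and lists proves $R_\star\ge\underline R_\star$ for both classes. ∎

### B. Proof of Direct Part

We first construct a code with shared randomness, then remove that randomness, and finally choose the layers.

#### 1) Code with Shared Randomness

Fix a feasible pair $(\mathbf U,s)$ and $\varepsilon>0$, and put $K_t=\lceil\exp\{n(\rho_t+\varepsilon)\}\rceil$. The terminals share $\lceil\sqrt n\rceil$ independent uniform positions in $\{1,\dots,n\}$. They also share independent unit exponential variables $\xi_t(u^n,k)$, for $u^n\in\mathcal U_t^n$ and $1\le k\le K_t$, where $\mathcal U_t$ is the alphabet of $U_t$. Each layer uses the Poisson matching method of Li and Anantharam [10] (Lemma 14 in Appendix A).

*Encoder.* It sends the source symbols at the shared positions. For $t=1,\dots,T$, it selects $(u_t^n,k_t)$ minimizing $\xi_t(u^n,k)/P_t(u^n)$, where
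$$P_t(u^n)=\prod_iP_{U_t|U_{t-1}X}(u_i|u_{t-1,i},x_i).$$
It sends $k_1,\dots,k_T$. The rate is $\rho(\mathbf U,s)+T\varepsilon+o(1)$.

*Decoder.* It chooses $\hat W\in\mathcal K$ for which $P_X\hat W$ is closest to the type of the sampled pairs $(x_i,y_i)$. Let $\ell$ be the least $t\ge0$ with $g_t(\hat W)\le0$. For $t=1,\dots,\ell$, it selects $\hat u_t^n$ minimizing $\xi_t(u^n,k_t)/Q_t(u^n)$, where
$$Q_t(u^n)=\exp\{-n\hat H(u^n|\hat u_{t-1}^n,y^n)\}$$
and $\hat H$ is empirical conditional entropy. It then applies, letter by letter, an estimator attaining $\Delta_\ell(\hat W)$.

Call $(x^n,y^n)$ *$\eta$-regular* if its type is within $\eta$ of $P_XW$ for some $W\in\mathcal K$.

**Lemma 11.** For sufficiently small $\eta>0$ and all large $n$, every $\eta$-regular pair has distortion, averaged over the shared randomness, at most
$$D+s\,(e_n(x^n,y^n)-E)+\varepsilon.\tag{12}$$

*Proof.* Fix such a pair, with type $P_{x^ny^n}$. By Lemma 14, the symbols $u_{T,i}$ are independent with laws $P_{U_T|X}(\cdot|x_i)$. Let $\mathcal G$ be the event that

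- the sampled type is within $\eta$ of $P_{x^ny^n}$, and
- the type $\Pi$ of $(u_T^n,x^n,y^n)$ is within $\eta$ of $P_{U_T|X}P_{x^ny^n}$.

Chebyshev's inequality gives $\Pr(\mathcal G)\to1$, uniformly in the pair. On $\mathcal G$, the distribution $P_X\hat W$ is within $3\eta$ of $P_{x^ny^n}$. Hence $\Pi$ is within $4\eta$ of $P_{U_T|X}P_X\hat W$.

To bound the probability of a first decoding error at layer $t$, we may evaluate $Q_t$ with the true $u_{t-1}^n$. Then
$$\frac1n\log\frac{P_t(u_t^n)}{Q_t(u_t^n)}=H_\Pi(U_t|U_{t-1},Y)+\mathbb E_\Pi\log P_{U_t|U_{t-1}X}.\tag{13}$$
The right side is uniformly continuous on distributions supported where $P_{U_T|X}>0$. At $P_{U_T|X}P_X\hat W$ it equals $\phi_t(\hat W)$, by (3). If $t\le\ell$, then $g_{t-1}(\hat W)>0$, so $\phi_t(\hat W)\le\rho_t$.

Thus, for small $\eta$, (13) is at most $\rho_t+\varepsilon/2$ on $\mathcal G\cap\{t\le\ell\}$. This last inequality is an event determined by $(u_{t-1}^n,u_t^n)$.

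Counting conditional types gives $\sum_{u^n}Q_t(u^n)\le(n+1)^{c_0}$ for a constant $c_0$. Lemma 14, applied conditionally on $u_{t-1}^n$, therefore bounds the probability that $\mathcal G$ holds and some layer is decoded wrongly by $T(n+1)^{c_0}\exp\{-n\varepsilon/2\}$.

On $\mathcal G$ with correct decoding, the distortion is at most
$$\Delta_\ell(\hat W)+4\eta d_{\max}\le D+s\,(e_n(x^n,y^n)-E)+4\eta(d_{\max}+se_{\max}).$$
All quantities are bounded, so (12) follows. ∎

#### 2) De-Randomization

As in [2], we use Ahlswede's elimination technique [11]. Draw $n^2$ independent copies of the shared randomness. By Hoeffding's inequality, the probability that their average distortion exceeds its mean by more than $\varepsilon$ for some pair $(x^n,y^n)$ is at most
$$(|\mathcal X||\mathcal Y|)^n\exp\{-2n^2\varepsilon^2/d_{\max}^2\}.$$
This is less than one for large $n$, so we can fix copies for which no pair is exceptional. The encoder selects one copy uniformly and sends its index, at vanishing rate.

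The pair $(X^n,Y^n)$ is $\eta$-regular with probability tending to one, uniformly over $\mathcal W_\star(E)$. For $\star=a$, it suffices that the type of $X^n$ be within $\eta$ of $P_X$. For $\star=m$, compactness gives $\eta'>0$ such that a pair is $\eta$-regular whenever $e_n\le E$ and its source type is within $\eta'$ of $P_X$.

Average (12) over the pair. Either $s=0$ or $\mathbb E\,e_n\le E$, so the expected distortion is at most $D+2\varepsilon+o(1)$. Therefore
$$R_\star(D|E)\le\rho_\star.\tag{14}$$

#### 3) Choice of the Layers

**Lemma 12.** For every $T$,
$$\overline R_\star\le\rho_\star\le\overline R_{\star,T}+\frac{d_{\max}H(X)^{3/2}}{D\sqrt{2T}}.$$

*Proof.* For the first inequality, take a feasible pair and an admissible list $(\nu_j,W_j)_j$. Let $\ell_j$ be the least $t\ge0$ with $g_t(W_j)\le0$, and put $U'_j=U_{\max(\ell_1,\dots,\ell_j)}$. The weighted distortion of this chain is at most
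$$D+s\Bigl(\sum_j\nu_je(W_j)-E\Bigr)\le D.$$
Expand its sum in (1) by the chain rule. Each layer $t$ occurs at most once, as $\phi_t(W_j)$ with $t\le\ell_j$. That term is at most $\rho_t$.

The second inequality takes three steps.

*Step 1: a minimax identity.* For chains of length $T$, define
$$\Phi_\Lambda(\mathbf U,s)=\sum_{t=1}^T\max_{W\in\mathcal K}\Bigl[\phi_t(W)+\frac\Lambda Tg_t(W)\Bigr].\tag{15}$$
We claim that
$$\inf_{\mathbf U,s}\Phi_\Lambda(\mathbf U,s)\le\overline R_{\star,T}\qquad\text{for all }\Lambda\ge0.\tag{16}$$

Write (15) as a single maximum over $(W_1,\dots,W_T)\in\mathcal K^T$. The payoff is continuous and concave on this compact convex set. By Lemma 2(b), with $s$ averaged as well, the payoff functions of the pairs $(\mathbf U,s)$ form a convex family. Fan's minimax theorem [12] states that, under these conditions, the infimum and the maximum may be exchanged.

With equal weights and $\bar e=\frac1T\sum_te(W_t)$, we obtain
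$$\inf_{\mathbf U,s}\Phi_\Lambda=\max_{\mathcal K^T}\bigl[\overline L(\Lambda,\mathbf W)-\Lambda D-\Lambda s_{\max}(\bar e-E)^+\bigr].$$
For an admissible list, the bracket is at most $\overline R_{\star,T}$ by Lemma 2(c).

Otherwise $\star=a$ and $\bar e>E$. Replace each $W_t$ by $\kappa W_t+(1-\kappa)W_\circ$, with $\kappa=E/\bar e$. The new list is admissible. By Lemma 2(c), this lowers $\overline L$ by at most
$$(1-\kappa)\Lambda d_{\max}\le\Lambda s_{\max}(\bar e-E).$$
This proves (16).

*Step 2: a pair that meets the target exactly.* Put $\gamma(\mathbf U,s)=\max_{\mathcal K}g_T$. If $\gamma\ge0$, every maximum in (15) is nonnegative, because $\phi_t\ge0$ and $g_t\ge g_T$.

Fix $\eta>0$ and put $\Lambda^*=(H(X)+2\eta)/D$. The functions $g_t$ are uniformly bounded. We can therefore partition $[0,\Lambda^*]$ by a finite grid such that, for every pair, $\Phi_\Lambda$ changes by at most $\eta$ between adjacent points. At each grid point, select a pair within $\eta$ of the infimum in (16).

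At $\Lambda=0$, select the constant chain with $s=0$. If it has $\gamma\le0$, then $\rho_\star=0$ and we are done. Assume that it has $\gamma>0$.

The choice $U_t=X$, $s=0$ gives $\Phi_{\Lambda^*}\le H(X)-\Lambda^*D=-2\eta$. The pair selected at $\Lambda^*$ thus has $\Phi_{\Lambda^*}<0$, and hence $\gamma<0$.

Two adjacent selected pairs therefore have $\gamma>0$ and $\gamma\le0$, respectively. Let $\Lambda$ be one of their grid points. By (16), both satisfy $\Phi_\Lambda\le\overline R_{\star,T}+2\eta$. Under time sharing between them, $\Phi_\Lambda$ is convex and $\gamma$ is continuous. We obtain a pair with
$$\gamma=0,\qquad \Phi_\Lambda\le\overline R_{\star,T}+2\eta,\qquad \Lambda\le\Lambda^*.\tag{17}$$
This pair is feasible.

*Step 3: its rate.* Let $\omega_t=\max_{\mathcal K}(\Delta_{t-1}-\Delta_t)\ge0$. If $g_{t-1}(W)>0$, then $g_t(W)+\omega_t>0$. Hence $\rho_t$ is at most the $t$-th maximum in (15) plus $\Lambda\omega_t/T$. This remains true if no such $W$ exists, since $\gamma=0$ makes that maximum nonnegative. Thus
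$$\rho(\mathbf U,s)\le\Phi_\Lambda+\frac\Lambda T\sum_t\omega_t.\tag{18}$$

Let $\pi_t$ be the posterior law of $X$ given $U_t$. Then $\Delta_t(W)=\mathbb E\,\psi_W(\pi_t)$, where
$$\psi_W(\pi)=\min_{f:\mathcal Y\to\hat{\mathcal X}}\sum_x\pi(x)\sum_yW(y|x)\,d(x,f(y)).$$
This is a minimum of linear functions with coefficients in $[0,d_{\max}]$. The inequalities of Pinsker and Jensen give
$$\omega_t\le\frac{d_{\max}}2\,\mathbb E\|\pi_t-\pi_{t-1}\|_1\le d_{\max}\sqrt{I(U_t;X|U_{t-1})/2}.$$
These mutual informations sum to at most $H(X)$, so $\sum_t\omega_t\le d_{\max}\sqrt{TH(X)/2}$. Insert this and (17) into (18), and let $\eta\downarrow0$. ∎

By definition, $\overline R_{\star,T}\le\overline R_\star$. Lemma 12 therefore gives (6) and, as $T\to\infty$, the identity $\rho_\star=\overline R_\star$. Together with (14), this completes the proof of Theorem 3. ∎

## V. Proof of Theorem 6

### A. One Component

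The extra conditioning in (2) costs nothing when the channels are comparable, regardless of their positions in the list.

**Lemma 13.** If the channels of a list are totally ordered by degradation, there is a coupling $C$ with $\overline L(\Lambda,\mathbf W)\le\underline L(\Lambda,C)$ for all $\Lambda\ge0$.

*Proof.* Rank the channels from best to worst. Define $C$ by generating each output from the preceding output in this ranking. Let $b(t)$ be the best-ranked index among $1,\dots,t$. Then
$$I(U_t;X|U_{t-1},Y_1,\dots,Y_t)=I(U_t;X|U_{t-1},Y_{b(t)}).$$

The indices split into consecutive intervals $[i,j]$ on which $b(t)=i$. Given a chain $\mathbf U$, put $U'_t=U_j$ for all $t\in[i,j]$. On each interval,
$$\sum_{t=i}^jI(U'_t;X|U'_{t-1},Y_t)=I(U_j;X|U_{i-1},Y_i)=\sum_{t=i}^jI(U_t;X|U_{t-1},Y_i).$$
So the sum in (1) for $\mathbf U'$ equals the sum in (2) for $\mathbf U$. Since $U_t$ is a function of $U'_t$, no distortion increases. ∎

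### B. The Product

Fix an admissible list $\mathbf W$ of arbitrary channels, and fix $\Lambda\ge0$. Let $W_t^{(j)}$ be the channel from $X^{(j)}$ to $Y^{(j)}$ induced by $W_t$. Then $e(W_t)=\sum_je^{(j)}(W_t^{(j)})$.

Generate a chain from each component independently, and let $\mathbf U$ be their product. In (3), the second entropy is additive over components. The first is at most $\sum_jH(U_t^{(j)}|U_{t-1}^{(j)},Y^{(j)})$. The decoder may also estimate each component separately. Hence
$$\overline L(\Lambda,\mathbf W)\le\sum_j\overline L(\Lambda,\mathbf W^{(j)}).\tag{19}$$

Each term on the right is concave in its channels. It is also unchanged when one element of the component's group is applied to all of them. Averaging over the group therefore does not decrease that term, and it preserves each $e^{(j)}(W_t^{(j)})$.

Next, use Definition 5 to degrade each averaged channel to some $\tilde W_t^{(j)}\in\mathcal F_j$ without increasing $e^{(j)}$. By Lemma 2(a), this again does not decrease the term. The product channels $\tilde W_t=\prod_j\tilde W_t^{(j)}$, with the original weights, form an admissible list $\tilde{\mathbf W}$.

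Let $C_j$ be the coupling given by Lemma 13 for $\tilde{\mathbf W}^{(j)}$. Combining (19) with Lemmas 13 and 10,
$$\overline L(\Lambda,\mathbf W)\le\sum_j\overline L(\Lambda,\tilde{\mathbf W}^{(j)})\le\sum_j\underline L(\Lambda,C_j)\le\underline L(\Lambda,C_1\times\dots\times C_k).$$
By Lemma 2,
$$\overline r(D|\mathbf W)\le\underline r(D|\tilde{\mathbf W})\le\overline r(D|\tilde{\mathbf W}).$$
Taking suprema gives $\overline R_\star\le\underline R_\star$, and shows that lists of the form $\tilde{\mathbf W}$ suffice. Theorem 3 completes the proof. ∎

## VI. Conclusion

For finite sources and positive distortion levels, we identified the best rate of the layered code (4) with a supremum of Heegard-Berger expressions. For products of ordered components, this supremum is the rate-distortion function under both the maximum and the average constraint. The examples show that each of the four bounds in the main theorems of [2] can be strictly loose. Whether the layered code is optimal for every finite source remains open.

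## Appendix

### A. Matching Lemma

The following is a finite form of the Poisson matching lemma [10].

**Lemma 14.** Let $P$ be a distribution and $Q$ a positive function on a finite set. Let $\xi(a,k)$, $1\le k\le K$, be independent unit exponential variables. Let $(A,k^*)$ minimize $\xi(a,k)/P(a)$, and let $\hat A$ minimize $\xi(a,k^*)/Q(a)$. Then $A$ has law $P$ and, whenever $P(a)>0$,
$$\Pr\{\hat A\ne A\mid A=a\}\le\frac{P(a)}{KQ(a)}\sum_{a'}Q(a').$$

*Proof.* The variables $K\xi(a,k)/P(a)$ are independent exponentials whose rates $P(a)/K$ sum to one. Their minimizer therefore has law $P(a)/K$. It is independent of the minimum $\mu$, which has mean one.

Condition on $\mu$ and on $(A,k^*)=(a,k)$. Then $\xi(a,k)=\mu P(a)/K$. Each other $\xi(a',k)$ is a unit exponential conditioned to exceed a threshold, so it is at most $z$ with probability at most $z$. Take $z=\xi(a,k)Q(a')/Q(a)$, sum over $a'\ne a$, and average over $\mu$. ∎

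### B. Cardinality Bound

View a chain as a tree whose nodes at depth $t$ are the values of $U_t$. Since $\phi_t=H(X|U_{t-1},Y)-H(X|U_t,Y)$, both the sum in (1) and the weighted distortion are sums over nodes. Each node contributes its probability times a function of its depth and posterior.

At one node, vary the probabilities of the children while keeping their posteriors and subtrees fixed. Preserving the node's posterior imposes $|\mathcal X|$ linear equations, and preserving the weighted distortion imposes one more. The rate is linear in these probabilities, so it is minimized with at most $|\mathcal X|+1$ of them positive. Applying this from the root downward leaves at most $(|\mathcal X|+1)^t$ nodes at depth $t$.
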